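# A short proof of consistent proportion and FDR estimation for Normal means under weak dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit simultaneous tests on the means of Normal variables of which only the pairs need be jointly Normal. Chen (2014) proved that, under weak dependence, Fourier estimators of the proportion of false nulls are uniformly consistent for a point, a bounded and a one-sided null, and that the false discovery rate of an adaptive procedure can be consistently estimated. We give a short, self-contained proof. The random errors of all three estimators are dominated by one integral, which is controlled by one covariance identity. No Hermite polynomials are used, and several hypotheses turn out to be unnecessary.

## 1 Introduction

Suppose that the means of many correlated Normal statistics are tested at once. An adaptive multiple testing procedure (MTP) first estimates the proportion of false nulls and then chooses its rejection threshold. One wants to know whether this estimate is consistent, and whether the false discovery proportion (FDP) of the procedure is close to its mean, the false discovery rate (FDR).

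Fourier estimators of the proportion are due to Jin and Cai (2007) and Jin (2008). Chen (2019a,b) extended them to other distributions and to composite nulls. A different family of estimators is studied under covariance dependence by Jeng (2021). Laws of large numbers for counts of correlated Normal statistics appear in Chen and Doerge (2014) and Delattre and Roquain (2016), and Storey et al. (2004) showed how such laws determine the limit of an adaptive threshold.

Chen (2014), hereafter [C], answers both questions under weak dependence. Its main results are Theorems 3.2–3.5, on the proportion, and Theorem 2.2, on the FDR. Each of the three nulls has its own variance calculation there. The one-sided null requires Mehler's expansion, a theorem on its convergence, and a uniform bound on Hermite polynomials. The FDR theorem relies on the strong law of Chen and Doerge (2014). Our purpose is to obtain these results by elementary means.

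### 1.1 Summary of main contributions

Firstly, one argument treats all three nulls. Let $D(w)$ be the centered, deconvolved empirical characteristic function. At every tuning parameter up to $t$, the random error of each estimator is at most a constant times $\int_0^t|D(w)|\,dw/w$. The second moment of $D(w)$ has an exact formula, which vanishes like $w^2$ at the origin. Minkowski's inequality then finishes the proof.

The covariance identity behind this formula is the classical one for Wick exponentials (Janson, 1997, Chapter 3), and [C] makes a related calculation for cosines. However, [C] bounds the diagonal terms separately by $1/m$, which loses the zero at the origin. Keeping this zero permits division by $w$, and this is what removes the Hermite analysis.

Secondly, we prove the FDR theorem without importing a strong law. The covariance bound it needs follows from one application of the Cauchy–Schwarz inequality, by the classical comparison of correlation with mean square contingency (Rényi, 1959). The step from there to the threshold follows Storey et al. (2004) and [C].

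Thirdly, the shorter proof gives more. For composite nulls it needs neither equal variances, nor a bound on the means, nor correlations bounded away from $\pm1$. Two assertions of [C] need a small repair as printed; Sections 2.3 and 3.3 give the counterexamples and the repairs.

### 1.2 Notations and conventions

We write $\iota=\sqrt{-1}$, $\Phi$ for the standard Normal distribution function, $\mathbb V$ for variance, and $\|\mathbf A\|_1$ for the sum of the absolute values of the entries of a matrix. Unless stated otherwise, limits are as $m\to\infty$, and means and covariances may depend on $m$. Convergence in probability is written $\rightsquigarrow$. This is the sense in which the consistency statements of [C] are proved there and here.

### 1.3 Organization of article

Section 2 presents the model and the FDR theorem. Section 3 presents the estimators, our main bound and its consequences for each null. Section 4 is a brief discussion, and the proofs are in the appendix.

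## 2 Adaptive multiple testing of Normal means

### 2.1 Model, proportions and p-values

Throughout, $z_1,\dots,z_m$ are Normal and every pair of them is bivariate Normal. They have means $\mu_j$, known variances, covariance matrix $\boldsymbol\Sigma=(\sigma_{jk})$ and correlation matrix $\mathbf R=(\rho_{jk})$. Put
$$
v=\max_j\sigma_{jj}>0,\qquad \kappa_m=m^{-2}\|\boldsymbol\Sigma\|_1,\qquad \lambda_m=m^{-2}\|\mathbf R\|_1 .
$$
*Weak dependence* means $\kappa_m=O(m^{-\delta})$ for some $\delta>0$. A *principal correlation structure* (PCS) means $\lambda_m=O(m^{-\beta})$ for some $\beta>0$.

The $j$th null hypothesis is $\mu_j\in\Theta_0$, where $\Theta_0$ is the point null $\{0\}$, the bounded null $(a,b)$ or the one-sided null $(-\infty,0)$. The proportions of true and false nulls are $\pi_{0,m}$ and $\pi_{1,m}$. The p-value $p_j\in[0,1]$ may be any Borel function of $z_j$, which covers every definition used in [C].

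### 2.2 Correlation and stability of the rejection counts

Let $R_m(\tau)$ be the number of $j$ with $p_j\le\tau$, and let $V_m(\tau)$ be the number of true nulls among them. Then $\mathrm{FDP}_m(\tau)=V_m(\tau)/\max\{R_m(\tau),1\}$.

**Lemma 2.1.** *For all $j,k$ and $\tau$,*
$$
\big|\operatorname{cov}(1_{\{p_j\le\tau\}},1_{\{p_k\le\tau\}})\big|\le|\rho_{jk}|/2 .
$$
*Hence $R_m(\tau)/m$ and $V_m(\tau)/m$ have variance at most $\lambda_m/2$.*

The inequality is known: it follows from Gebelein (1941), and a version appears in Chen and Doerge (2014). We include a direct proof.

### 2.3 The adaptive procedure and consistent FDR estimation

Suppose that the null p-values have a common continuous distribution function $F$, not depending on $m$. Given $\alpha\in(0,1)$ and an estimator $\hat\pi_{0,m}\in[0,1]$, define
$$
\alpha_m(\tau)=\frac{\hat\pi_{0,m}F(\tau)}{R_m(\tau)/m},\qquad
\hat\tau=\sup\{\tau\in[0,1]:\alpha_m(\tau)\le\alpha\}.
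$$
When $R_m(\tau)=0$, [C] sets $\alpha_m(\tau)=0$, whereas Storey et al. (2004) replace $R_m(\tau)$ by $1$. We allow either convention. The adaptive MTP rejects when $p_j\le\hat\tau$, and its FDR is $q_m=\mathbb E\,\mathrm{FDP}_m(\hat\tau)$.

**Theorem 2.1.** *Assume the following.*

1. *$\lambda_m\to0$, and $\mathbb E R_m(\tau)/m\to Q(\tau)$ on $[0,1]$ for a continuous $Q$.*
2. *$\pi_{0,m}\to\pi_0$ and $\hat\pi_{0,m}-\pi_{0,m}\rightsquigarrow0$.*
3. *With $A=\pi_0F/Q$ on $\{Q>0\}$ and $\tau_1=\sup\{\tau:A(\tau)\le\alpha\}$, we have $Q(\tau_1)>0$, and $\tau_1$ lies in the closure of $\{A<\alpha\}$.*

*Then*
$$
\hat\tau\rightsquigarrow\tau_1,\qquad
\mathrm{FDP}_m(\hat\tau)\rightsquigarrow A(\tau_1),\qquad
\alpha_m(\hat\tau)\rightsquigarrow A(\tau_1),\qquad
q_m\to A(\tau_1)\le\alpha .
$$
*In particular, $\mathrm{FDP}_m(\hat\tau)-q_m\rightsquigarrow0$ and $\alpha_m(\hat\tau)-q_m\rightsquigarrow0$. The inequality $\alpha_m(\hat\tau)\le\alpha$ holds with probability tending to one under the first convention, and always under the second.*

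Theorem 2.2 of [C] assumes PCS and that $A'(\tau_1)$ exists and is nonzero. The latter implies condition 3. Indeed, $A$ is then defined at $\tau_1$, and $A(\tau_1)\le\alpha$ by continuity. If condition 3 failed, $\tau_1$ would be a local minimum of $A$, forcing $A'(\tau_1)=0$. Appendix A.5 covers the case of a one-sided derivative at an endpoint. The other two hypotheses of [C], on $A(0+)$ and on $\min_{k\le m}R_k(\hat\tau)/k$, are not needed.

In [C], the inequality $\alpha_m(\hat\tau)\le\alpha$ is stated to hold almost surely under the first convention. This can fail. Take $m=1$, $\hat\pi_{0,1}=1$ and $F(\tau)=\tau$. On the event $p_1>\alpha$ we get $\hat\tau=p_1$ and $\alpha_1(\hat\tau)=p_1>\alpha$. The last sentence of Theorem 2.1 is the repair.

## 3 Proportion estimators under weak dependence

### 3.1 Construction of the estimators as single integrals

Let $\omega$ be an even probability density of bounded variation on $[-1,1]$. Put $W=\sup\omega$, so that $W\ge1/2$. For $t>0$ define
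$$
G_j(t,x)=\frac2t\int_0^t\omega(w/t)\,e^{\sigma_{jj}w^2/2}\cos(wx)\,dw,\qquad
L_j(t,x)=\frac1\pi\int_0^te^{\sigma_{jj}w^2/2}\,\frac{\sin(wx)}{w}\,dw,
$$
and
$$
K_j(t,x)=
\begin{cases}
G_j(t,x), & \Theta_0=\{0\},\\[2pt]
L_j(t,x-a)-L_j(t,x-b)-\tfrac12G_j(t,x-a)-\tfrac12G_j(t,x-b), & \Theta_0=(a,b),\\[2pt]
\tfrac12-L_j(t,x)-\tfrac12G_j(t,x), & \Theta_0=(-\infty,0).
\end{cases}
\tag{3.1}
$$
The estimator of $\pi_{1,m}$, its mean and its random error are
$$
\hat\varphi_m(t)=1-\frac1m\sum_{j=1}^mK_j(t,z_j),\qquad
\varphi_m(t)=\mathbb E\hat\varphi_m(t),\qquad
e_m(t)=\hat\varphi_m(t)-\varphi_m(t).
$$
When $\pi_{1,m}>0$, we call $\hat\varphi_m(t_m)$ *consistent* if $\hat\varphi_m(t_m)/\pi_{1,m}\rightsquigarrow1$.

These are exactly the estimators of [C]. Write $\sigma^2=\sigma_{jj}$. The substitution $w=ts$ turns $G_j$ into the function $K_{1,0}$ of that paper. For the bounded null, [C] uses
$$
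\frac t{2\pi}\int_a^b dy\int_{-1}^1e^{\sigma^2t^2s^2/2}\cos\{ts(x-y)\}\,ds,
$$
and integrating first in $y$ gives $L_j(t,x-a)-L_j(t,x-b)$. For the one-sided null, it uses
$$
\frac1{2\pi}\int_0^1dy\int_{-1}^1e^{\sigma^2t^2y^2s^2/2}\{syt^2\sigma^2\sin(tysx)+tx\cos(tysx)\}\,ds .
$$
The integrand is the derivative in $s$ of $y^{-1}e^{\sigma^2t^2y^2s^2/2}\sin(tysx)$, so this equals $L_j(t,x)$. In this form, $\frac12-L_j$ is the kernel used to deconvolve a distribution function by Hall and Lahiri (2008) and Dattner et al. (2011).

### 3.2 One bound for the three types of nulls

Let $B$ be the boundary of $\Theta_0$, that is, $\{0\}$ or $\{a,b\}$, and let $n=|B|$. Put
$$
u_m=\min\{|\mu_j-c|:1\le j\le m,\ c\in B,\ \mu_j\ne c\},\qquad \min\emptyset=\infty .
$$

**Theorem 3.1.** *For each of the three nulls, every $m$ and every $t>0$,*
$$
\mathbb E\sup_{0<s\le t}e_m(s)^2\le4n^2W^2\kappa_m\,
\min\left\{\frac{e^{vt^2}-1}{v},\ \frac{4e^{vt^2}}{v^2t^2}\right\}.
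\tag{3.2}
$$
*Further, with a constant $C_\omega$ depending only on $\omega$,*
$$
|\varphi_m(t)-\pi_{1,m}|\le\frac{C_\omega}{tu_m}\times
\begin{cases}\pi_{1,m}&\text{for the point null},\\ 1&\text{for the other two nulls}.\end{cases}
\tag{3.3}
$$

These bounds involve the distribution of the data only through $v,\kappa_m,u_m$ and $\pi_{1,m}$. The consistency statements below are therefore uniform over any class on which their hypotheses hold uniformly.

### 3.3 Consistency for the case of a point null

Set $h_m(t)=m^{-1}+2t^2\kappa_m$ and $t_{\gamma,m}=\sqrt{2\gamma v^{-1}\ln m}$.

**Corollary 3.1.** *Let $\Theta_0=\{0\}$. For all $t,\varepsilon>0$,*
$$
\mathbb Ee_m(t)^2\le4W^2e^{vt^2}h_m(t),\qquad
\mathbb P\{|e_m(t)|>2\varepsilon We^{vt^2/2}\}\le\varepsilon^{-2}h_m(t).
\tag{3.4}
$$
*Suppose also that $\inf_mv>0$ and $\kappa_m=O(m^{-\delta})$. Then there is a constant $C$ such that, for all $\gamma,\eta>0$ and $m\ge2$,*
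$$
\mathbb P\Big\{\sup_{0<t\le t_{\gamma,m}}|e_m(t)|>2Wm^{\gamma-\eta}\Big\}\le Cm^{2\eta-\delta}.
\tag{3.5}
$$
*Moreover, $\hat\varphi_m(t_{\gamma,m})$ is consistent if*
$$
t_{\gamma,m}u_m\to\infty\qquad\text{and}\qquad m^{\gamma-\delta/2}(\ln m)^{-1/2}=o(\pi_{1,m}).
\tag{3.6}
$$

Inequalities (3.4) and (3.5) contain Theorem 3.2 of [C], which has some $\delta'<\min\{\delta,1\}$ in place of $\delta$. Theorem 3.3 of [C] assumes $\pi_{1,m}m^{\eta-\gamma}\to\infty$ with $2\eta<\delta$, which implies the second condition in (3.6). It also assumes $u_m\sqrt{\ln m}\to\infty$, which is the first condition when $v$ is bounded.

When $v$ is unbounded, the factor $v^{-1/2}$ in the first condition is missing from [C] and cannot be omitted. Take independent $z_j$ with mean $1$ and variance $1+\ln^2j$, and let $\gamma<1/2$. The printed hypotheses hold, with $\pi_{1,m}=u_m=1$. But $t_{\gamma,m}\to0$, so $\varphi_m(t_{\gamma,m})=1-\int_{-1}^1\omega(s)\cos(t_{\gamma,m}s)\,ds\to0$. By (3.5), the estimator tends to $0$ rather than $1$.

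### 3.4 Consistency for the cases of a bounded and a one-sided null

**Corollary 3.2.** *Let $\Theta_0$ be $(a,b)$ or $(-\infty,0)$. Then*
$$
\mathbb V\{e_m(t)\}\le4n^2W^2\kappa_m\,(e^{vt^2}-1)/v .
\tag{3.7}
$$
*If $\inf_mv>0$ and $t_m=\sqrt{\gamma v^{-1}\ln m}$ with $\gamma>0$, then $\hat\varphi_m(t_m)$ is consistent provided that*
$$
(t_mu_m)^{-1}=o(\pi_{1,m})\qquad\text{and}\qquad m^\gamma\kappa_m/\ln m=o(\pi_{1,m}^2).
\tag{3.8}
$$

Theorems 3.4 and 3.5 of [C] assume a fixed common variance $v=\sigma^2$ and $t_m^{-1}(1+u_m^{-1})=o(\pi_{1,m})$. They also assume, respectively,
$$
m^\gamma\kappa_m\ln m=o(\pi_{1,m}^2)\qquad\text{and}\qquad
m^\gamma\kappa_m(\ln^4m+\mu_*^2+\mu_*)=o(\pi_{1,m}^2),
$$
where $\mu_*=\max_j|\mu_j|$. In both cases (3.8) follows.

Their variance bounds follow as well. For the bounded null, the bound in [C] is
$$
2h_m(t)\,\frac{e^{\sigma^2t^2}-1}{\sigma^2t^2}\left\{\frac{t^2(b-a)^2}{\pi^2}+16W^2\right\},
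$$
which exceeds (3.7) because $h_m(t)\ge2t^2\kappa_m$. For the one-sided null, [C] assumes $c_*=\sup_m\max_{j\ne k}|\sigma_{jk}|<\sigma^2$. Its bound, asserted for some constant $K_0>0$, is a sum of nonnegative terms that includes
$$
\frac{4K_0^2}{\pi^2}\,\frac{(\sigma+\mu_*)^2}{\sigma^2-c_*}\,\kappa_m\,(e^{\sigma^2t^2}-1).
$$
With $K_0=\pi W/\sigma$, this term alone is at least the right side of (3.7).

## 4 Discussion

Whenever $\hat\varphi_m(t_m)$ is consistent, the truncation of $1-\hat\varphi_m(t_m)$ to $[0,1]$ can serve as $\hat\pi_{0,m}$ in Theorem 2.1. This joins the two parts of the argument.

The supremum in (3.5) is obtained in [C] by using a Chebyshev bound for one frequency at all frequencies simultaneously, a step that needs further justification. Here the dominating integral increases with $t$, so the supremum requires no additional argument. Under the assumptions of (3.5), we find that it is $O_{\mathbb P}(m^{\gamma-\delta/2}/\sqrt{\ln m})$; see (A.2). At $\delta=1$ this is the rate of Jin (2008) for independent data, including the logarithmic factor that [C] gives up under dependence.

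## A Proofs

### A.1 Proof of Lemma 2.1

Standardize $z_j$ and $z_k$, and put $\rho=\rho_{jk}$. Write the two centered indicators as $g(x)$ and $h(y)$. Each has variance at most $1/4$, which settles the case $|\rho|\ge1/2$.

Otherwise let $f_\rho$ be the standard bivariate Normal density with correlation $\rho$. In the rotated coordinates $x_\pm=(x\pm y)/\sqrt2$,
$$
\frac{f_\rho^2}{f_0}=\frac1{2\pi(1-\rho^2)}\exp\left\{-\frac{1-\rho}{1+\rho}\,\frac{x_+^2}2-\frac{1+\rho}{1-\rho}\,\frac{x_-^2}2\right\}.
$$
This has integral $1/(1-\rho^2)$, so $\iint(f_\rho-f_0)^2/f_0=\rho^2/(1-\rho^2)$. By Cauchy–Schwarz, the covariance satisfies
$$
\left|\iint gh\,(f_\rho-f_0)\right|
\le\left(\iint g^2h^2f_0\right)^{1/2}\frac{|\rho|}{\sqrt{1-\rho^2}}
\le\frac{|\rho|}{4\sqrt{1-\rho^2}}\le\frac{|\rho|}2 .
$$
Summing over $j$ and $k$ gives the variance bounds. ∎

### A.2 Proof of Theorem 2.1

By Lemma 2.1, $R_m/m\rightsquigarrow Q$ and $V_m/m\rightsquigarrow\pi_0F$ at each point. Both convergences are uniform on $[0,1]$ by Pólya's argument. Namely, take a finite grid on whose cells the limit increases by at most $\varepsilon$. By monotonicity, the uniform error is at most $\varepsilon$ plus the largest error on the grid. Hence, uniformly on $[0,1]$,
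$$
H_m:=\alpha R_m/m-\hat\pi_{0,m}F\ \rightsquigarrow\ H:=\alpha Q-\pi_0F .
$$

Fix $\varepsilon>0$. Condition 3 gives $s\in(\tau_1-\varepsilon,\tau_1]$ with $H(s)>0$. By the definition of $\tau_1$, the continuous function $H$ is negative on the compact, possibly empty, set $[\tau_1+\varepsilon,1]$. With probability tending to one, $H_m$ has both of these properties too. On that event $R_m>0$ on $[s,1]$, so under either convention
$$
\hat\tau=\sup\{\tau\in[s,1]:H_m(\tau)\ge0\}\in[s,\tau_1+\varepsilon].
$$
Thus $\hat\tau\rightsquigarrow\tau_1$.

Uniform convergence now gives $R_m(\hat\tau)/m\rightsquigarrow Q(\tau_1)>0$, while $V_m(\hat\tau)/m$ and $\hat\pi_{0,m}F(\hat\tau)$ both tend in probability to $\pi_0F(\tau_1)$. Taking ratios gives the limits of $\mathrm{FDP}_m(\hat\tau)$ and $\alpha_m(\hat\tau)$. Bounded convergence gives $q_m\to A(\tau_1)$, and $A(\tau_1)\le\alpha$ by continuity.

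Finally, the inequality $\hat\pi_{0,m}F(\tau)\le\alpha\max\{R_m(\tau),1\}/m$ holds at $\tau=0$. It is preserved under increasing limits in $\tau$, because $F$ is continuous and $R_m$ is nondecreasing. So $\alpha_m(\hat\tau)\le\alpha$ always holds under the second convention. On the event above, the two conventions give the same $\hat\tau$ and the same $\alpha_m(\hat\tau)$. ∎

### A.3 Proof of Theorem 3.1

*Part I: the random error.* Let $\xi_j(w)=\exp(\iota wz_j+\sigma_{jj}w^2/2)$, so that $\mathbb E\xi_j(w)=e^{\iota w\mu_j}$. Put
$$
D(w)=\frac1m\sum_{j=1}^m\{\xi_j(w)-e^{\iota w\mu_j}\},\qquad
M(t)=\int_0^t|D(w)|\,\frac{dw}w .
$$
The difference $z_j-z_k$ is Normal with variance $\sigma_{jj}+\sigma_{kk}-2\sigma_{jk}$. Therefore $\mathbb E\xi_j\overline{\xi_k}=e^{\iota w(\mu_j-\mu_k)}e^{w^2\sigma_{jk}}$, including when $j=k$. Since $|e^x-1|\le|x|e^{|x|}$ and $|\sigma_{jk}|\le v$,
$$
\mathbb E|D(w)|^2=\frac1{m^2}\sum_{j,k}e^{\iota w(\mu_j-\mu_k)}\big(e^{w^2\sigma_{jk}}-1\big)\le\kappa_m\,w^2e^{vw^2}.
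\tag{A.1}
$$

For $0<s\le t$ and $c\in B$, the centered averages of $G_j(s,z_j-c)$ and of $L_j(s,z_j-c)$ are
$$
\frac2s\int_0^s\omega(w/s)\operatorname{Re}\{e^{-\iota wc}D(w)\}\,dw
\qquad\text{and}\qquad
\frac1\pi\int_0^s\operatorname{Im}\{e^{-\iota wc}D(w)\}\,\frac{dw}w .
$$
Here Fubini's theorem applies because $|\sin(wx)|/w\le|x|$. As $1/s\le1/w$, these averages are at most $2WM(t)$ and $M(t)/\pi$ in absolute value. Since $1/\pi\le W$, each line of (3.1) yields
$$
\sup_{0<s\le t}|e_m(s)|\le2nW\,M(t).
$$

By Minkowski's integral inequality and (A.1),
$$
\{\mathbb EM(t)^2\}^{1/2}\le\sqrt{\kappa_m}\,J,\qquad J=\int_0^te^{vw^2/2}\,dw .
$$
Now use $w^2\le tw$. Direct integration gives $J\le2e^{vt^2/2}/(vt)$, and Cauchy–Schwarz gives $J^2\le t\int_0^te^{vtw}\,dw=(e^{vt^2}-1)/v$. This proves (3.2).

*Part II: the bias.* This part uses the same two classical integrals as [C]. With $x=t(\mu_j-c)$, the formula for $\mathbb E\xi_j$ gives
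$$
\mathbb EG_j(t,z_j-c)=\hat\omega(x):=\int_{-1}^1\omega(s)\cos(sx)\,ds,\qquad
\mathbb EL_j(t,z_j-c)=S(x):=\frac1\pi\int_0^x\frac{\sin y}y\,dy .
$$
We have $\hat\omega(0)=1$, $S(0)=0$ and $S(\pm\infty)=\pm1/2$. For $x\ne0$, one integration by parts in each case gives
$$
|\hat\omega(x)|\le\frac{2W+\mathrm{TV}(\omega)}{|x|},\qquad
\left|S(x)-\tfrac12\operatorname{sgn}x\right|\le\frac2{\pi|x|},
$$
where $\mathrm{TV}$ denotes total variation.

Take expectations in (3.1), and replace $\hat\omega(x)$ by $1_{\{x=0\}}$ and $S(x)$ by $\frac12\operatorname{sgn}x$. Each line becomes $1_{\{\mu_j\in\Theta_0\}}$. Every nonzero argument $x$ has $|x|\ge tu_m$, so
$$
\big|\mathbb EK_j(t,z_j)-1_{\{\mu_j\in\Theta_0\}}\big|\le\frac{C_\omega}{tu_m},\qquad C_\omega=2+2W+\mathrm{TV}(\omega).
$$
For the point null, the left side is zero whenever $\mu_j=0$. Averaging over $j$ proves (3.3). ∎

### A.4 Proofs of Corollaries 3.1 and 3.2

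The first bound in (3.2) gives (3.7). It also gives (3.4), by $e^{vt^2}-1\le vt^2e^{vt^2}$ and Markov's inequality. At $t=t_{\gamma,m}$ we have $e^{vt^2}=m^{2\gamma}$, so the probability in (3.5) is at most $\kappa_mm^{2\eta}/v\le Cm^{2\eta-\delta}$.

If $vt^2=r\ln m$, the second bound in (3.2) reads
$$
\mathbb E\sup_{0<s\le t}e_m(s)^2\le\frac{16n^2W^2}{rv}\,\frac{\kappa_mm^r}{\ln m}.
\tag{A.2}
$$
Take $r=2\gamma$ under (3.6), and $r=\gamma$ under (3.8). In each case the second condition gives $e_m/\pi_{1,m}\rightsquigarrow0$ by (A.2), and the first gives $\varphi_m/\pi_{1,m}\to1$ by (3.3). ∎

### A.5 A remark on the endpoints

This remark is needed only if the hypothesis $A'(\tau_1)\ne0$ of [C] is read as allowing a finite one-sided derivative. For the p-values of [C] we have $Q(0)=0$, so only $\tau_1=1$ is at issue. If condition 3 of Theorem 2.1 failed there, then $A'(1)<0$. Since $A-A(1)=\pi_0(F-Q)/Q$, the ratio $(F-Q)/(1-\tau)$ would have a finite positive limit as $\tau\uparrow1$.

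This is impossible for two-sided p-values, for which $Q\ge F$. The other p-values in [C] with continuous $F$ are of the form $\Phi(y_j)$, where $y_j$ is Normal with variance $1$ and mean $\theta_j$, and $\theta_j=\theta_0\ge0$ for true nulls. Since $Q<F$ somewhere, there is an $\varepsilon>0$ such that at least $\varepsilon m$ of the $\theta_j$ exceed $\theta_0+\varepsilon$ for all large $m$. With $\tau=\Phi(x)$ and $x\to\infty$, this gives
$$
\frac{F(\tau)-Q(\tau)}{1-\tau}\ge\frac{\varepsilon\,\Phi(\theta_0+\varepsilon-x)-\Phi(\theta_0-x)}{\Phi(-x)}\to\infty,
$$
a contradiction. So condition 3 holds under this reading too.
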